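\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,parskip}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{assumption}{Assumption}
\def\bb{{\bf b}}\def\bd{{\bf d}}\def\be{{\bf e}}\def\bg{{\bf g}}
\def\br{{\bf r}}\def\bu{{\bf u}}\def\bv{{\bf v}}\def\bw{{\bf w}}
\def\bx{{\bf x}}\def\bz{{\bf z}}\def\one{{\bf 1}}
\def\bxi{{\bm\xi}}\def\bpi{{\bm\pi}}
\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\Pb{\mathbb{P}}
\def\G{{\cal G}}\def\N{{\cal N}}\def\B{{\cal B}}\def\U{{\cal U}}\def\W{{\cal W}}
\def\qed{\hfill$\blacksquare$}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{\|#1\|_{(s)}}

\begin{document}
\title{Sparse SVM with Hard-Margin Loss:\\ When Is Every Sample a Support Vector?}
\author{Claude}
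\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sparse support vector machine (SVM) with hard-margin loss keeps $s$ of $n$ features, and it has been observed to use fewer support vectors than its dense counterpart. We ask how large $s$ must be before all $m$ samples are support vectors of the exact global minimizer. We answer this for Gaussian features with $m(\log\log m)^3\le s\le n\le m^{O(1)}$. There are two regimes. When $s\gg m\sqrt{\log m}\log\log m$, the transition is sharp and occurs when the expected sum of the $s$ largest of $n$ squared Gaussians reaches $2m\log m$. The case $s=n$ is the known threshold of the dense SVM. When $s\le c\,m\sqrt{\log m/\log\log m}$, some sample is not a support vector, whatever the value of $n$. Hence for $n=m^a$ the threshold is $s=m(\log m)^{1/2+o(1)}$ for every $a>1$. This second scale comes from the discreteness of feature selection. The convex relaxation does not have it, although its optimal value is asymptotically the same.
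\end{abstract}

\section{Introduction}

We study the sparse SVM with hard-margin loss (SSVM-HM) of Zhang, Xiu and Qi \cite{ZXQ}, without intercept:
\begin{equation}\label{P}
\min_{\bw\in\R^n}\ \frac12\|\bw\|^2+\lambda\sum_{i=1}^m h\big(1-y_i\ip{\bx_i}{\bw}\big)\quad\mbox{s.t.}\quad\|\bw\|_0\le s .
\end{equation}
Here $\bx_i\in\R^n$, $y_i\in\{1,-1\}$, and $h(t)$ equals $1$ for $t>0$ and $0$ otherwise. Sample $i$ is a \emph{support vector} of $\bw$ if $y_i\ip{\bx_i}{\bw}=1$.

The Newton systems in \cite{ZXQ} are built from a submatrix of the data. Its columns are the selected features and its rows are the current support vectors. The user sets the number of columns, while the model decides the number of rows. In the experiments of \cite[Section 6.3]{ZXQ}, the cardinality constraint lowered the number of support vectors on almost every dataset, and the removal of redundant features was proposed as a reason. This leads to our question: \emph{at which sparsity level does the reduction in rows disappear, so that every sample is a support vector?} In that case (\ref{P}) returns the $s$-sparse interpolant of the labels with least norm.

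\subsection{Related work}

Three lines of work bear on the question.

{\bf (A) Support vector proliferation.} For the dense SVM, the event that all samples are support vectors was identified in \cite{MNS} and studied in \cite{HMX} under the name of proliferation. The closest result to ours is due to Ardeshir, Sanford and Hsu \cite{ASH}: for isotropic Gaussian features and fixed labels, the threshold is $n=2m\log m$. They also conjectured a much larger threshold for the $\ell_1$-SVM. There are extensions to Gaussian mixtures \cite{WT}, several classes \cite{WMT} and kernels \cite{KMDM}. All these models are convex, so proliferation is decided by the signs of the multipliers of the interpolation problem. For (\ref{P}) the sign test is only necessary, because a different support may do better by leaving some constraints slack.

{\bf (B) Relaxations of the cardinality constraint.} The Boolean relaxation of problems such as (\ref{P}) was studied in \cite{PWE}. It amounts to using the $k$-support norm of \cite{AFS}. Bounds on its gap and on the sparsity of its solutions appear in \cite{ADE,YL}. We need a finer gap estimate than their worst-case counting of fractional variables provides.

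{\bf (C) Random integer programs.} Dyer and Frieze \cite{DF} and Borst et al.\ \cite{BDHT} bound the gap of random integer linear programs by repairing a rounded solution with columns of small reduced cost. We borrow this strategy. It needs a multidimensional form of Lueker's subset sum theorem \cite{Lue}. The version in \cite{Bec} uses a number of vectors that is cubic in the dimension, so we prove the version that we need.

\subsection{Main contributions}

We use the data model of \cite{ASH}. Up to an additive error of $1$, let $D$ be the expected sum of the $s$ largest of $n$ independent squared standard Gaussians.

{\bf (i) A sharp threshold for the nonconvex model.} If $s\gg m\sqrt{\log m}\log\log m$, the global minimizers of (\ref{P}) start to proliferate at $D=2m\log m$ (Theorem~\ref{T1}). Thus a larger pool of features lowers the sparsity level at which all samples become support vectors.

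{\bf (ii) A barrier caused by discreteness.} This lowering stops at $s=m(\log m)^{1/2+o(1)}$. Below that scale proliferation fails even if $D\gg m\log m$ (Theorem~\ref{T2}), whereas the convex relaxation proliferates.

{\bf (iii) A substitute for the sign test.} We show that one angle of the interpolation problem controls all $\binom ns$ supports at once (Proposition~\ref{PD}). The proof uses a volume estimate in place of convexity.

\subsection{Organization}

Section~2 sets up the interpolation problem and lists the Gaussian inequalities we use. Section~3 states the thresholds. Section~4 estimates the angle, and Section~5 relates it to the global minimizers. The proofs are in the appendices.

\section{Preliminaries}

\subsection{Notation and data model}

\begin{assumption}\label{A}
The labels are fixed and $\bx_1,\dots,\bx_m$ are independent $N(0,I_n)$ vectors. The numbers $\lambda>0$ and $a>1$ are fixed, $m\to\infty$, and $m(\log\log m)^3\le s\le n\le m^a$.
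\end{assumption}

This assumption is in force throughout. It implies almost surely the rank condition of \cite[Assumption 1]{ZXQ}, which for Gaussian data means $s\ge2m$.

The letters $c,C$ denote positive constants that depend only on $a$, as do the constants in $\lesssim$, $\gtrsim$ and $\asymp$. Terms $o(\cdot)$ are deterministic, $m$ is taken large, and ``w.h.p.''\ means with probability tending to one. The standard normal distribution function and density are $\Phi$ and $\phi$.

Let $X\in\R^{m\times n}$ have rows $y_i\bx_i^\top$. It is a standard Gaussian matrix. The letter $T$ always denotes a subset of $[n]$ of size $s$. We write $X_T$ for the corresponding columns and $G_T:=X_TX_T^\top$. This matrix is almost surely invertible, and its eigenvalues are $\Lambda_1(G_T)\ge\dots\ge\Lambda_m(G_T)$. For $\bv\in\R^n$, the vector $\bv_T$ is $\bv$ with the entries outside $T$ set to zero, and $|\bv|_{(k)}$ is the $k$th largest absolute entry. Define a norm and a \emph{deficit} by
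\[
\tn{\bv}:=\max_T\|\bv_T\|,\qquad \Delta(\bv,T):=\tn{\bv}^2-\|\bv_T\|^2 .
\]
With $\bg\sim N(0,I_n)$, set
\[
\mu:=\E\tn{\bg},\quad D:=\mu^2,\quad \kappa:=\frac sm,\quad L:=\log\frac{en}s,\quad \ell:=\log(\kappa\log m),\quad \Gamma:=\frac{m^2\ell^2}s .
\]
It is standard that $s-1\le D\le n$ and $D\asymp sL$, and that $D\sim2s\log(n/s)$ when $n/s\to\infty$. Assumption~\ref{A} gives $L\lesssim\log m$ and $\ell\lesssim\kappa^{1/3}$. Hence $\Gamma=o(m)$ and $m\ell=o(s)$.

\subsection{Sparse interpolation and its relaxation}

For $\bb\in\R^m\setminus\{0\}$, define
\begin{align*}
V(\bb)&:=\min\{\|\bw\|^2: X\bw=\bb,\ \|\bw\|_0\le s\}=\min_T\bb^\top G_T^{-1}\bb,\\
U(\bb)&:=\max_{\bz}\big\{2\ip{\bb}{\bz}-\tn{X^\top\bz}^2\big\}.
\end{align*}
Let $T(\bb)$ be the first minimizing support in a fixed ordering, and let $\bz(\bb):=G_{T(\bb)}^{-1}\bb$ be its multiplier. The function $U$ is the Boolean relaxation of $V$. Its maximizer $\bz^\circ(\bb)$ is unique by strict concavity. Let $\sigma(\bb)$ and $\sigma^\circ(\bb)$ be the tangents of the angles that $\bz(\bb)$ and $\bz^\circ(\bb)$ make with $\bb$.

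\begin{lemma}[Duality]\label{L1}
Let $\bz^\circ=\bz^\circ(\bb)$ and $\br^\circ=X^\top\bz^\circ$. Then $U(\bb)=\ip{\bb}{\bz^\circ}=\tn{\br^\circ}^2$, and for every $T$,
\begin{equation}\label{id}
\bb^\top G_T^{-1}\bb-U(\bb)=\Delta(\br^\circ,T)+(G_T\bz^\circ-\bb)^\top G_T^{-1}(G_T\bz^\circ-\bb).
\end{equation}
There are convex weights $p_T$, supported on the sets with $\Delta(\br^\circ,T)=0$, such that $\bb=\sum_Tp_TG_T\bz^\circ$. They can be chosen so that $\bpi:=\sum_Tp_T\one_T$ has at most $m+1$ fractional entries. At each of these, $|r^\circ_j|=|\br^\circ|_{(s)}$.
\end{lemma}

\begin{lemma}[Rotation]\label{L2}
For fixed $\bb$,
\begin{equation}\label{rot}
\bz(\bb)=\frac{V(\bb)}{\|\bb\|^2}\big(\bb+\sigma(\bb)\|\bb\|\,\bxi\big),
\end{equation}
where $\bxi$ is uniform on the unit sphere of $\bb^\perp$ and independent of $\sigma(\bb)$. The law of $\sigma(\bb)$ does not depend on $\bb$. The same holds for $U$, $\bz^\circ$ and $\sigma^\circ$.
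\end{lemma}

\subsection{Gaussian inequalities}

We use the following published facts. The Gaussian vectors and matrices in them are standard and independent.
\begin{itemize}
\item[(G1)] \cite{LT} If $F$ is $1$-Lipschitz, then $\Pb(|F(\bg)-\E F(\bg)|\ge t)\le2e^{-t^2/2}$. If $S_t$ is the $t$-neighborhood of a Borel set $S$, then $\Phi^{-1}(\Pb(\bg\in S_t))\ge\Phi^{-1}(\Pb(\bg\in S))+t$.
\item[(G2)] \cite{Gor,TOH} One has $\E\min_{\|\bz\|=1}\tn{X^\top\bz}\ge\mu-\sqrt m$ and $\E\max_{\|\bz\|=1}\tn{X^\top\bz}\le\mu+\sqrt m$. For compact sets $\U,\W$, a continuous function $\Psi(\bu,\bw)$ and real $x$,
\[
\Pb\Big(\min_{\U}\max_{\W}\{\bw^\top H\bu+\Psi\}<x\Big)\le2\,\Pb\Big(\min_{\U}\max_{\W}\{\|\bu\|\ip{\bg'}{\bw}+\|\bw\|\ip{\bg''}{\bu}+\Psi\}\le x\Big).
\]
\item[(G3)] \cite{LT}, \cite[Proposition 10.4]{HMT} An $s\times m$ matrix has norm at most $\sqrt s+\sqrt m+t$, except with probability $e^{-t^2/2}$. If $s\ge2m\ge8$, its least singular value is at least $\epsilon\sqrt s$, except with probability $(2e\epsilon)^{s/2}$.
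\item[(G4)] \cite{LT} If $\bv_1,\dots,\bv_K$ are pairwise at distance at least $\epsilon$, then $\E\max_k\ip{\bg}{\bv_k}\ge c\epsilon\sqrt{\log K}$.
\item[(G5)] \cite{Ball} Let $\bxi$ be uniform on the unit sphere of a $k$-dimensional subspace. Then $\Pb(\ip{\bxi}{\bv}\ge t)\le e^{-kt^2/2}$ for $\|\bv\|\le1$ and $t\ge0$. A ball of radius $\epsilon$ contains $\bxi$ with probability at most $(C\epsilon)^{k-1}$.
\end{itemize}

\section{Thresholds for Support Vector Proliferation}

We say that \emph{proliferation occurs} if every global minimizer of (\ref{P}) has $m$ support vectors. We say that it \emph{fails} if none has. In the whole range of Assumption~\ref{A}, the question concerns a vanishing fraction of the samples.

\begin{proposition}\label{P0}
W.h.p., every global minimizer of (\ref{P}) has zero loss and at least $(1-o(1))m$ support vectors.
\end{proposition}

\begin{theorem}[Sharp threshold]\label{T1}
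Fix $\varepsilon>0$, and suppose that $s/(m\sqrt{\log m}\log\log m)\to\infty$.
\begin{itemize}
\item[(i)] If $D\ge(2+\varepsilon)m\log m$, then proliferation occurs w.h.p.
\item[(ii)] If $D\le(2-\varepsilon)m\log m$, then proliferation fails w.h.p.
\end{itemize}
\end{theorem}

\begin{theorem}[Discreteness barrier]\label{T2}
There is $c>0$ such that proliferation fails w.h.p.\ whenever $s\le c\,m\sqrt{\log m/\log\log m}$.
\end{theorem}

Substituting the asymptotics of $D$ gives the following cases.

\begin{corollary}\label{Cor}
\begin{itemize}
\item[(i)] Let $s/n\to\theta\in(0,1]$ and $q=\Phi^{-1}(1-\theta/2)$, and let $n\sim2\alpha m\log m/(\theta+2q\phi(q))$. W.h.p., proliferation occurs if $\alpha>1$ and fails if $0<\alpha<1$.
\item[(ii)] The same conclusion holds if $n\sim m\exp((\log m)^\beta)$ with $0<\beta<1/2$, and $s\sim\alpha m(\log m)^{1-\beta}$.
\item[(iii)] Let $n\ge m\exp(\sqrt{\log m})$. W.h.p., proliferation occurs if $s\gg m\sqrt{\log m}\log\log m$ and fails if $s\le c\,m\sqrt{\log m/\log\log m}$.
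\end{itemize}
\end{corollary}

\begin{Remark}
The case $\theta=1$ contains the threshold of \cite{ASH}. By that result, $s$ features fixed in advance proliferate only from $s=2m\log m$ on. By (iii), the best $s$ among $m^a$ features do so from $s=m(\log m)^{1/2+o(1)}$ on. So a tight cardinality constraint does remove support vectors, but optimizing over the features works against this effect.
\end{Remark}

\section{The Angle of the Multiplier}

The coordinates of $\sqrt m\,\bxi$ in (\ref{rot}) behave like standard Gaussians. Therefore $\bz(\one)$ acquires a negative entry when $\sigma(\one)^2$ passes $1/(2\log m)$. The angle has two sources: the relaxation, and the rounding to a single support. We first bound the effect of rounding, uniformly in $\bb$.

\begin{proposition}[Uniform comparison]\label{PA}
There is an event $\G$ of probability at least $1-e^{-cm}$ on which the following hold for all $\bb\ne0$.
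\begin{itemize}
\item[(i)] Both $U(\bb)$ and $V(\bb)$ equal $(1\pm o(1))\|\bb\|^2/D$, and $\sigma^\circ(\bb)\lesssim(m/D)^{1/4}$.
\item[(ii)] $0\le V(\bb)-U(\bb)\lesssim\Gamma\|\bb\|^2/D^2$ and $|\sigma(\bb)-\sigma^\circ(\bb)|\lesssim\ell/\kappa$.
\item[(iii)] $cs\le\Lambda_m(G_{T(\bb)})\le\Lambda_2(G_{T(\bb)})\le Cs$.
\end{itemize}
\end{proposition}

\begin{proposition}[Angle of the relaxation]\label{PB}
Let $\sigma_1:=\sqrt{m/(D-m)}$, and fix a unit vector $\bb$. With probability at least $1-e^{-cm/\log^2m}$,
\[
|\sigma^\circ(\bb)-\sigma_1|\le o\big(\sigma_1+(\log m)^{-1/2}\big)\quad\mbox{and}\quad U(\bb)^{-1/2}\ge\sqrt{D-m}-C\sqrt m/\log m .
\]
\end{proposition}

The value $\sigma_1$ decreases as $n$ grows. The next result shows that $\sigma$ cannot follow it, and that the term $\ell/\kappa$ above is necessary up to powers of $\log\log m$.

\begin{proposition}[Floor for the angle]\label{PC}
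If $\kappa\le\sqrt{\log m}$, then w.h.p.\ $\sigma(\one)\ge c/(\kappa\sqrt{\log\kappa})$.
\end{proposition}

\begin{Remark}
The relaxed hard-margin SVM minimizes the convex function $U$ over $\{\bb\ge\one\}$. The point $\one$ is its only minimizer when $\bz^\circ(\one)>0$. By Lemma~\ref{L2} and Proposition~\ref{PB}, this holds w.h.p.\ whenever $D\ge(2+\varepsilon)m\log m$. Take, for example, $n=m^2$ and $s\sim m(\log m)^{1/3}$. Then the relaxation proliferates and (\ref{P}) does not. Yet the ratio of their optimal values tends to one, by Proposition~\ref{PA}(i).
\end{Remark}

\section{From the Angle to the Global Minimizers}

On $\G$, solving (\ref{P}) amounts to minimizing $V$ over $\{\bb\ge\one\}$. The function $V$ is a minimum of $\binom ns$ quadratics, so a positive gradient at $\one$ says nothing about other points. The following result shows that the angle still decides the outcome, with the same constant as in the sign test.

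\begin{proposition}[Transfer]\label{PD}
Fix $\varepsilon\in(0,1)$.
\begin{itemize}
\item[(i)] If $\sigma(\one)^2\ge(1+\varepsilon)/(2\log m)$ w.h.p., then proliferation fails w.h.p.
\item[(ii)] Suppose that $\kappa\ge\sqrt{\log m}$, $D\ge m\log m$, and
$\Pb\big(\sigma(\one)^2>(1-\varepsilon)/(2\log m)\big)\le e^{-cm/\log^2m}$. Then proliferation occurs w.h.p.
\end{itemize}
\end{proposition}

\section{Conclusion}

For Gaussian features, proliferation in SSVM-HM requires both that $D$ exceed $2m\log m$ and that $s$ exceed roughly $m\sqrt{\log m}$, and these two conditions together suffice. The convex relaxation sees only the first.

Two gaps remain. The upper and lower bounds on the second scale differ by a factor of about $(\log\log m)^{3/2}$. Also, the proofs do not cover $m\le s<m(\log\log m)^3$, where we expect proliferation to fail. The results concern global minimizers and features that carry no information on the labels. Informative features, the intercept, and the local minimizers computed in \cite{ZXQ} are not treated here.

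\appendix

\section{Proofs of Lemmas \ref{L1} and \ref{L2}}

{\bf Proof of Lemma~\ref{L1}.} Optimality along the ray through $\bz^\circ$ gives the formulas for $U(\bb)$. Expanding the quadratic form gives (\ref{id}). Since $\tn{X^\top\bz}^2=\max_T\bz^\top G_T\bz$, the subdifferential rule for a maximum gives the weights $p_T$.

Let $\tau=|\br^\circ|_{(s)}$. The convex hull of the vectors $\one_T$ with zero deficit consists of all $\bpi\in[0,1]^n$ such that $\sum_j\pi_j=s$, $\pi_j=1$ if $|r_j^\circ|>\tau$, and $\pi_j=0$ if $|r^\circ_j|<\tau$. The condition $\bb=\sum_Tp_TG_T\bz^\circ$ adds $m$ linear equations on $\bpi$. A vertex of the resulting polytope has at most $m+1$ fractional entries. \qed

{\bf Proof of Lemma~\ref{L2}.} Since $\ip{\bb}{\bz(\bb)}=V(\bb)$, formula (\ref{rot}) holds with some unit vector $\bxi\perp\bb$. For orthogonal $O$, replacing $(X,\bb)$ by $(OX,O\bb)$ preserves $T(\bb)$, $V(\bb)$ and $\sigma(\bb)$, and replaces $\bz(\bb)$ by $O\bz(\bb)$. The law of $X$ is invariant under $O$, and $\sigma$ is homogeneous of degree zero. The claims follow, and the argument for $U$ is the same. \qed

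\section{Proof of Proposition \ref{PA}}

The proof has three ingredients.
\begin{itemize}
\item Lemma~\ref{L3} counts the supports of small deficit and finds many features close to the selection threshold.
\item Lemma~\ref{L4} shows that exchanges among these features can cancel the rounding error.
\item A net makes both facts uniform in $\bz^\circ$, and (\ref{id}) converts the gap into a bound on $\bz-\bz^\circ$.
\end{itemize}

For $\br\in\R^n$, let $\tau:=|\br|_{(s)}$, let $T_0$ index $s$ largest absolute entries, and put $Z(\beta):=\sum_j\exp(-\beta|r_j^2-\tau^2|)$. We have $\Delta(\br,T)=\sum_{j\in T\triangle T_0}|r_j^2-\tau^2|$. From $\sum_Te^{-\beta\Delta(\br,T)}\le e^{Z(\beta)}$ and $1\le e^{-y}+y$, we get
\begin{equation}\label{count}
\#\{T:\Delta(\br,T)\le x\}\le e^{\beta x+Z(\beta)},\qquad |T\triangle T_0|\le Z(\beta)+\beta\Delta(\br,T).
\end{equation}

\begin{lemma}[Order statistics]\label{L3}
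Let $\br\sim N(0,I_n)$, $n\ge4s$ and $1\le M\le s/2$. With probability at least $1-2e^{-M}-2e^{-cs}$, we have $\tau^2\asymp L$ and $Z(s/M)\le CM$. If $M$ is an integer, we also have $|\br|_{(s+1-M)}^2-|\br|_{(s+M)}^2\le CM/s$.
\end{lemma}

{\bf Proof.} Write $r_j^2=Y(E_j)$, where the $E_j$ are independent standard exponentials and $Y$ is the inverse of $y\mapsto-\log\Pb(r_1^2\ge y)$. The hazard rate of $r_1^2$ decreases to $1/2$. So $Y$ is convex and $2$-Lipschitz, with $Y(0)=0$ and $Y(1)>3/4$.

Let $E$ be the $s$th largest $E_j$. By Chernoff's bound, $s/2\le ne^{-E}\le5s/4$ except with probability $2e^{-cs}$. In that case $E\ge1$, $\tau^2\asymp E\asymp L$, and $|r_j^2-\tau^2|\ge\frac34|E_j-E|$ for all $j$.

Given $E$, the $s-1$ larger variables are $E$ plus independent exponentials. The $n-s$ smaller ones are independent exponentials conditioned to lie in $[0,E]$. For $\beta=s/M\ge2$ this gives
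\[
\E[Z(\beta)\mid E]\le1+\frac s{1+3\beta/4}+\frac{ne^{-E}}{(1-e^{-1})(3\beta/4-1)}\le CM .
\]
A sum $Z$ of independent $[0,1]$-valued variables satisfies $\E e^Z\le e^{2\E Z}$, which proves the bound on $Z(s/M)$. Finally, the gaps between the $k$th and $(k+1)$st largest $E_j$ are independent exponentials with means $1/k$. The sum of at most $2M$ of them with $k\ge s/2$ exceeds $16M/s$ with probability at most $e^{-M}$. \qed

The next proof tracks the covered set one vector at a time, as in \cite{Lue}. Its growth is bounded by the conductance argument of \cite{LS}.

\begin{lemma}[Subset sums]\label{L4}
There are absolute constants $c_0,C_0>0$ with the following property. Let $\bd_k\sim N(0,v_kI_p)$, $k\in[N]$, be independent, with $v_k\in[1,2]$. Let $\eta\in(0,1]$ and $N\ge C_0p\log(e/\eta)$. With probability at least $1-e^{-c_0N}$, every $\bx$ with $\|\bx\|\le c_0N$ is within $2\eta\sqrt{Np}$ of a subset sum of the $\bd_k$.
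\end{lemma}

{\bf Proof.} Let $\gamma=N(0,NI_p)$. Let $\Sigma_0$ be the centered ball of radius $\eta\sqrt{Np}$, and let $\Sigma_k:=\Sigma_{k-1}\cup(\Sigma_{k-1}+\bd_k)$. The numbers $q_k:=\Phi^{-1}(\gamma(\Sigma_k))$ are nondecreasing. Since $\gamma(\Sigma_0)\ge(\eta/e)^p\ge e^{-N/C_0}$, we have $q_0\ge-\sqrt{2N/C_0}$.

We claim that if $|q_{k-1}|\le\sqrt N/4$, then $q_k\ge q_{k-1}+c_1/\sqrt N$ with conditional probability at least $1/10$. Write $\Sigma=\Sigma_{k-1}$, $q=q_{k-1}$ and $\bd=\bd_k$. The function $f(\bx):=\Pb(\bx+\bd\in\Sigma)$ is $\frac12$-Lipschitz. Hence the sets
\[
S_1:=\Sigma\cap\{f\ge2/3\},\qquad S_2:=\Sigma^c\cap\{f\le1/3\}
\]
are at distance more than $1/2$. Let $S_3$ be the complement of their union. By (G1), the interval from $\Phi^{-1}(\gamma(S_1))$ to $\Phi^{-1}(\gamma(S_1\cup S_3))$ has length at least $1/(2\sqrt N)$. It contains $q$, so $\gamma(S_3)\ge c\phi(q)/\sqrt N$. The ball $B:=\{\|\bx\|\le N\}$ has $\gamma(B^c)\le e^{-N/8}$, while $\phi(q)\ge ce^{-N/32}$. Thus also $\gamma(S_3\cap B)\ge c\phi(q)/\sqrt N$.

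Put $I(\bd):=\gamma((\Sigma+\bd)\setminus\Sigma)$. Let $\Omega$ be any event for $\bd$ with probability at least $9/10$. By the symmetry of $\bd$,
\[
\E[I1_\Omega]=\int_{\Sigma^c}\Pb(\Omega,\ \bx-\bd\in\Sigma)\,d\gamma(\bx)\ge\big(\tfrac13-\tfrac1{10}\big)\gamma(S_3\setminus\Sigma).
\]
For $\bx\in B$, the variable $J:=(2\ip{\bx}{\bd}+\|\bd\|^2)/(2N)$ has $\E|J|\le2$, so $\Pb(J>20)\le1/10$. A change of variables gives
\[
\E[I1_\Omega]=\int_\Sigma\E\big[1_\Omega1_{\{\bx+\bd\notin\Sigma\}}e^{-J}\big]\,d\gamma(\bx)\ge e^{-20}\big(\tfrac13-\tfrac2{10}\big)\gamma(S_3\cap\Sigma\cap B).
\]
Together these give $\E[I1_\Omega]\ge c'\phi(q)/\sqrt N$ for every such $\Omega$. Therefore the event $\{I<c'\phi(q)/\sqrt N\}$ has probability less than $9/10$. Since $\phi\asymp\phi(q)$ on $[q,q+1/\sqrt N]$, the claim follows.

Let $c_2:=\min\{1/4,c_1/40\}$, and take $C_0$ so large that $q_0\ge-c_2\sqrt N$. Call step $k$ a success if $q_{k-1}>c_2\sqrt N$ or $q_k\ge q_{k-1}+c_1/\sqrt N$. Except with probability $e^{-cN}$ there are at least $N/20$ successes, and then $q_N\ge c_2\sqrt N$. For $c_0$ small, $C_0$ large and $\|\bx\|\le c_0N$,
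\[
\gamma(\Sigma_N^c)\le e^{-c_2^2N/2}<e^{-\|\bx\|^2/(2N)}\gamma(\Sigma_0)\le\gamma(\bx+\Sigma_0).
\]
So $\bx+\Sigma_0$ meets $\Sigma_N$, which is the assertion. \qed

{\bf Proof of Proposition~\ref{PA}.} The event $\G$ is the intersection of the events used below.

{\bf Step 1: the norm and a net.} By (G1) and (G2), with probability $1-e^{-cm}$ we have $|\tn{X^\top\bz}-\mu|\le2\sqrt m$ for all unit $\bz$. In particular $\|G_T\|\le2D$ for all $T$. By the definition of $U$ and Lemma~\ref{L1}, we have $U(\bb)=\|\bb\|^2/D$ and $\|\bz^\circ\|=\|\bb\|/D$ up to factors $1+O(\sqrt{m/D})$. The cosine $U(\bb)/(\|\bb\|\|\bz^\circ\|)$ is thus $1-O(\sqrt{m/D})$. This proves (i) for $U$ and $\sigma^\circ$.

Let $\delta:=m^2/(sD)\asymp1/(\kappa^2L)$. Take a $\delta$-net of the unit sphere with at most $(3/\delta)^m\le e^{M/2}$ points, where $M:=\lceil Cm\ell\rceil=o(s)$. If $\bz,\be$ are unit vectors with $\|\bz-\be\|\le\delta$, then for all $T$,
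\begin{equation}\label{net}
\|G_T(\bz-\be)\|\le2m^2/s,\qquad|\Delta(X^\top\bz,T)-\Delta(X^\top\be,T)|\le8m^2/s .
\end{equation}
For a net point $\be$, let the columns of $Q$ be an orthonormal basis of $\be^\perp$. Then $\br:=X^\top\be$ and $H:=X^\top Q$ are independent and standard Gaussian. Each statement below about a net point fails with probability at most $Ce^{-M}$. We may therefore require it at all net points.

{\bf Step 2: eigenvalues.} We show that for all unit $\bz$,
\begin{equation}\label{eig}
\Delta(X^\top\bz,T)\le s/4\quad\Longrightarrow\quad cs\le\Lambda_m(G_T)\le\Lambda_2(G_T)\le Cs .
\end{equation}
By (\ref{net}), it suffices to treat a net point and the sets with $\Delta(\br,T)\le s/2$. There are at most $e^{Cs}$ such sets. This is trivial if $n<4s$, and otherwise follows from (\ref{count}) and Lemma~\ref{L3} with $\beta=2$. By (G1), $\tn{\br}^2\ge3s/4$, so each of these sets has $\|\br_T\|^2\ge s/4$.

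Condition on $\br$, and let $H_T$ consist of the rows of $H$ in $T$. The matrix $G_T$ is orthogonally similar to the Gram matrix of the $s\times m$ matrix $[\br_T,H_T]$. Interlacing gives $\Lambda_2(G_T)\le\|H_T\|^2$. Now rescale the first column to have length $\chi$, an independent chi variable with $s$ degrees of freedom. The singular values then have the same law as those of a standard Gaussian matrix. If $\varsigma$ is the least of them, then $\Lambda_m(G_T)\ge\varsigma^2\min\{1,\|\br_T\|^2/\chi^2\}$. By (G3), for any prescribed $K$ there are $c,C$ for which the bounds in (\ref{eig}) fail with probability at most $e^{-Ks}$. A union bound proves (\ref{eig}).

{\bf Step 3: rounding.} Scale $\bb$ so that $\|\bz^\circ\|=1$. We construct $T'$ with
\begin{equation}\label{round}
\Delta(\br^\circ,T')\lesssim\Gamma\quad\mbox{and}\quad\|G_{T'}\bz^\circ-\bb\|\lesssim m\ell .
\end{equation}
Suppose first that $n<4s$. Round the fractional entries of $\bpi$ in Lemma~\ref{L1} to obtain a set $T'$ of size $s$. It has zero deficit. At the fractional entries, $(r_j^\circ)^2\le2D/s\le8$. By (G3) and a union bound, with probability $1-e^{-m}$ every set of $m+1$ columns of $X$ has squared norm at most $Cm\log(en/m)\lesssim m\ell$. This gives (\ref{round}).

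Suppose now that $n\ge4s$. For a net point $\be$, put $\bv(T):=H^\top(\br_T-\br_{T_0})$. Since $X=\be\br^\top+QH^\top$,
\begin{equation}\label{Ge}
(G_T-G_{T_0})\be=-\Delta(\br,T)\be+Q\bv(T).
\end{equation}
Apply Lemma~\ref{L3} and (\ref{count}) with $\beta=s/M$. At most $e^{CM}$ sets have $\Delta(\br,T)\le M^2/s$, and each of them has $\|\br_T-\br_{T_0}\|^2\le\tau^2|T\triangle T_0|+\Delta(\br,T)\lesssim\tau^2M$. Given $\br$, the vectors $\bv(T)$ are Gaussian. So (G1) and a union bound give
\begin{equation}\label{target}
\Delta(\br,T)\le M^2/s\quad\Longrightarrow\quad\|\bv(T)\|\le C_1\tau M .
\end{equation}
Let $N:=KM$ with $K$ a large integer constant. For $k\in[N]$, consider exchanging the feature of rank $s+1-k$ in $|\br|$ for the feature of rank $s+k$. By Lemma~\ref{L3} with $N$ in place of $M$, any set $T'$ obtained from $T_0$ by some of these exchanges has $\Delta(\br,T')\lesssim N^2/s\lesssim\Gamma$.

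Given $\br$, the exchanges add independent centered isotropic Gaussian vectors to $\bv$. Their coordinate variances are $2\tau^2+o(1)\in[\frac32\tau^2,3\tau^2]$. Rescale them and apply Lemma~\ref{L4} with $p=m-1$ and $\eta=1/(1+\tau)$. Its hypothesis holds for large $K$, because $\log(e/\eta)\lesssim\ell$. We conclude that every vector of norm at most $C_1\tau M$ is within $C\sqrt{Nm}\lesssim m\ell$ of some such $\bv(T')$.

Now let $\be$ be a net point nearest to $\bz^\circ$, and take the weights $p_T$ of Lemma~\ref{L1}. By (\ref{net}), $p_T>0$ implies $\Delta(\br,T)\le8m^2/s\le M^2/s$. By (\ref{target}), we can choose $T'$ as above with $\|\bv(T')-\sum_Tp_T\bv(T)\|\lesssim m\ell$. Since $G_{T'}\bz^\circ-\bb=\sum_Tp_T(G_{T'}-G_T)\bz^\circ$, formulas (\ref{net}) and (\ref{Ge}) give (\ref{round}).

{\bf Step 4: conclusion.} By (\ref{id}), (\ref{eig}) and (\ref{round}), we have $0\le V(\bb)-U(\bb)\lesssim\Gamma$. Undoing the scaling gives the first part of (ii), and then (i) for $V$. Next apply (\ref{id}) to $T(\bb)$. Its deficit is $O(\Gamma)=o(s)$, so (\ref{eig}) gives (iii). The second term of (\ref{id}) gives $cs\|\bz(\bb)-\bz^\circ\|^2\lesssim\Gamma$, that is, $\|\bz(\bb)-\bz^\circ\|\lesssim\ell/\kappa$. Since $\|\bz^\circ\|=1$ and $\sigma^\circ(\bb)=o(1)$, the second part of (ii) follows. \qed

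\section{Proof of Proposition \ref{PB}}\label{AppB}

Let the columns of $Q$ be an orthonormal basis of $\bb^\perp$, and put $\bg:=X^\top\bb$ and $H:=X^\top Q$. Maximizing over the length of $\bz$ in the definition of $U$ shows that
\[
\rho:=U(\bb)^{-1/2}=\min_{\bu}\tn{\bg+H\bu}.
\]
The minimizer has norm $\sigma^\circ(\bb)$, which is at most $1$ on $\G$. Define $f(\sigma):=\mu\sqrt{1+\sigma^2}-\sigma\sqrt m$. Its minimum is $f(\sigma_1)=\sqrt{D-m}$, and $f''\ge\mu/3$ on $[0,1]$.

Let $t:=\sqrt m/\log m$, and let $\bg'\in\R^n$ and $\bg''\in\R^{m-1}$ be as in (G2). Apply (G1) on a grid of values of $\sigma$ with mesh $1/n$. With probability $1-e^{-ct^2}$,
\[
\big|\|\bg''\|-\sqrt m\big|\le t\quad\mbox{and}\quad\big|\tn{\bg+\sigma\bg'}-\mu\sqrt{1+\sigma^2}\big|\le t\quad\mbox{for all }\sigma\in[0,1].
\]
Use (G2) conditionally on $\bg$, with $\Psi=\ip{\bg}{\bw}$ and with $\W$ the set of $s$-sparse unit vectors. For any fixed compact subset $\U$ of the unit ball, with probability $1-2e^{-ct^2}$,
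\begin{equation}\label{low}
\min_{\bu\in\U}\tn{\bg+H\bu}\ge\min_{\bu\in\U}f(\|\bu\|)-3t .
\end{equation}
Taking the whole ball gives the stated lower bound on $\rho$.

For an upper bound, let $\bw^\circ:=\rho\sum_Tp_T\br^\circ_T$ with the weights of Lemma~\ref{L1}. This is a convex combination of $s$-sparse unit vectors. Since $X\bw^\circ=\rho\bb$, we have $\ip{\bg}{\bw^\circ}=\rho$ and $H^\top\bw^\circ=0$. At each fractional entry of $\bpi$ we have $(\rho r_j^\circ)^2\le1/s$, so $\|\bw^\circ\|^2\ge1-(m+1)/s$. Let $\W'$ be the set of convex combinations of $s$-sparse unit vectors that have norm at least $1-2/\kappa$. Then
\[
\rho\le\max_{\bw\in\W'}\ \min_{\|\bu\|=\sigma_1}\ip{\bw}{\bg+H\bu}.
\]
Apply (G2) to the negative of this expression, with the roles of $\bu$ and $\bw$ exchanged. The comparison value is at most $\tn{\bg+\sigma_1\bg'}-\sigma_1(1-2/\kappa)\|\bg''\|$. So with probability $1-2e^{-ct^2}$,
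\begin{equation}\label{up}
\rho\le f(\sigma_1)+3t+2\sigma_1\sqrt m/\kappa .
\end{equation}
Finally, take $\U=\{\|\bu\|\le1:|\|\bu\|-\sigma_1|\ge\omega\}$, where $\omega^2:=C(\sigma_1/\log m+\sigma_1^2/\kappa)$. On this set $f(\|\bu\|)\ge f(\sigma_1)+\mu\omega^2/6$. Since $\mu\sigma_1\ge\sqrt m$, the bounds (\ref{low}) and (\ref{up}) show that the minimizer is not in $\U$ when $C$ is large. As $\sigma_1\to0$ and $\kappa\to\infty$, we have $\omega=o(\sigma_1+(\log m)^{-1/2})$. \qed

\section{Proof of Proposition \ref{PC}}

If $L\le\kappa^{1/4}$, then $\sigma_1\gtrsim\kappa^{-5/8}$, while $\ell/\kappa+(\log m)^{-1/2}\lesssim\kappa^{-2/3}$. In this case Propositions~\ref{PA} and \ref{PB} give the result. So assume $L>\kappa^{1/4}$. Then $n\ge4s$, $D/s\to\infty$ and $L/\log\kappa\to\infty$. The argument runs as follows.
\begin{itemize}
\item For a fixed $\bb$, only $e^{Cm}$ supports are nearly optimal. Otherwise a small Gaussian perturbation would raise the optimum by more than scaling allows. Perturbation arguments of this kind are familiar from the study of near-maximizers of Gaussian fields \cite{DEZ}.
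\item The optimal support at a nearby random point $\bb'$ is among them.
\item Each support has a small angle only for an exponentially small fraction of the points $\bb'$.
\end{itemize}

{\bf Step 1: near-optimal solutions have small width.} Fix a unit vector $\bb$, and define $\bg,H$ as in Appendix~\ref{AppB}. Put
\[
R_T:=(\bb^\top G_T^{-1}\bb)^{-1/2}=\max\{\ip{\bg}{\bw}:\ \bw=\bw_T,\ H^\top\bw=0,\ \|\bw\|\le1\}.
\]
Let $\bw(T)$ be the unit maximizer. Then $R_T\bw(T)$ is the orthogonal projection of $\bg_T$ onto the subspace $\{\bw=\bw_T,\ H^\top\bw=0\}$. Let $R:=\max_TR_T=V(\bb)^{-1/2}$, which is $(1\pm o(1))\mu$ on $\G$. For a small constant $c_1$, define
\[
x:=\frac{c_1m^2}{s\log\kappa},\qquad\N:=\{T:R_T^2\ge R^2-x\},\qquad W:=\E_{\bg'}\max_{T\in\N}\ip{\bg'}{\bw(T)},
\]
where $\bg'$ is an independent standard Gaussian vector.

Given $H$, the function $R=R(\bg)$ is $1$-Lipschitz and positively homogeneous, and its mean $\bar R$ is at most $\mu$. Let $\eta:=\sqrt x/\mu$. The function $F(\bg):=\E_{\bg'}R(\bg+\eta\bg')$ is $1$-Lipschitz with mean $\sqrt{1+\eta^2}\,\bar R$. By (G1), w.h.p.\ $F(\bg)-R(\bg)\le\eta^2\mu/2+m^{1/4}$. Restricting the maximum to the vectors $\bw(T)$ with $T\in\N$ gives $F(\bg)\ge R-x/R+\eta W$. Since $x/\mu=m^{1/2-o(1)}$, it follows that w.h.p.
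\begin{equation}\label{width}
W\le2\sqrt x .
\end{equation}

{\bf Step 2: few supports are nearly optimal.} Here $D\lesssim m(\log m)^{3/2}$. So (G1) gives $\tn{\bg}^2\le D+o(m)$ w.h.p. Propositions~\ref{PA}(ii) and \ref{PB} give $R^2\ge U(\bb)^{-1}-C\Gamma\ge D-m-o(m)$ w.h.p. Hence for all $T\in\N$,
\begin{equation}\label{2m}
\Delta(\bg,T)+\|\bg_T-R_T\bw(T)\|^2=\tn{\bg}^2-R_T^2\le2m .
\end{equation}
Let $\tau=|\bg|_{(s)}$. By Lemma~\ref{L3}, w.h.p.\ $\tau^2\asymp L$ and $\sum_j\exp(-2(\tau^2-g_j^2)_+)\le s+Z(2)\le Cs$.

Let $k:=\lceil m/\log\kappa\rceil$ and fix $T\in\N$. We count the sets $T'\in\N$ with $|T'\setminus T|=i\le k$. By (\ref{2m}), $\sum_{j\in T'}(\tau^2-g_j^2)_+\le2m$. So there are at most $e^{4m}(Cs)^i/i!$ choices for $T'\setminus T$. There are at most $s^i/i!$ choices for $T\setminus T'$. Summing over $i$ gives at most $e^{4m}(Cs/k)^{2k}\le e^{C_2m}$ sets.

Suppose that $|\N|>e^{(C_2+1)m}$. A greedy choice then gives at least $e^m$ members of $\N$ with $|T'\setminus T|>k$ for each pair. At most $4m/\tau^2\le k/2$ indices in $T'$ have $g_j^2<\tau^2/2$. Therefore $\|\bg_T-\bg_{T'}\|^2\ge k\tau^2/4$, and $k\tau^2/m\to\infty$. By (\ref{2m}) and $|R_T-R_{T'}|\le\sqrt x=o(\sqrt m)$,
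\[
\|\bw(T)-\bw(T')\|^2\gtrsim k\tau^2/D\gtrsim k/s .
\]
Now (G4) gives $W\ge c\sqrt{mk/s}\ge cm/\sqrt{s\log\kappa}$, with $c$ independent of $c_1$. For small $c_1$ this contradicts (\ref{width}). Thus w.h.p.\ $|\N|\le e^{(C_2+1)m}$.

{\bf Step 3: a nearby point.} Now let $\bb$ be uniform on the unit sphere, and let $\bxi$ be a uniform unit vector orthogonal to it, both independent of $X$. For a small constant $c_2$, put
\[
\psi:=\frac{c_2m}{D\sqrt{\log\kappa}}\ge m^{-1/4},\qquad\bb':=\bb\cos\psi+\bxi\sin\psi .
\]
The pair $(\bb,\bb')$ is exchangeable. By (G5) and Proposition~\ref{PA}, w.h.p.\ $|\ip{\bxi}{\bz(\bb)}|\le m^{-1/4}/D$. Expanding the quadratic form and using Proposition~\ref{PA}(iii), we get
\[
V(\bb')\le\bb'^\top G_{T(\bb)}^{-1}\bb'\le V(\bb)+C\psi^2/s .
\]
By exchangeability, w.h.p.\ also $\bb^\top G_{T(\bb')}^{-1}\bb\le V(\bb')+C\psi^2/s\le V(\bb)+2C\psi^2/s$. Taking reciprocals gives $R^2-R_{T(\bb')}^2\lesssim\psi^2D^2/s$. For small $c_2$, this means that $T(\bb')\in\N$.

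{\bf Step 4: small angles are rare.} Suppose that $\G$ holds, $T(\bb')=T$, and $\sigma(\bb')\le\sigma_0:=c_3/(\kappa\sqrt{\log\kappa})$. The last condition says that
\[
\big\|\big(V(\bb')^{-1}G_T^{-1}-I\big)\bb'\big\|\le\sigma_0 .
\]
Let $\bv$ be a unit eigenvector of $G_T$ for $\Lambda_1(G_T)$. We have $\Lambda_2(G_T)\le Cs$ and $D/s\to\infty$. So on $\bv^\perp$, all eigenvalues of the matrix in parentheses are at least $cD/s$. Hence $\bb'$ is within $C\sigma_0s/D$ of $\bv$ or $-\bv$. It follows that $\bxi$ lies in one of two balls of radius $C\sigma_0s/(D\psi)=Cc_3/c_2$, whose centers depend only on $(X,\bb,T)$.

The family $\N$ depends only on $(X,\bb)$. By Steps 2 and 3 and (G5),
\[
\Pb(\sigma(\bb')\le\sigma_0)\le o(1)+2e^{(C_2+1)m}(Cc_3/c_2)^{m-2}.
\]
This tends to zero for small $c_3$. By Lemma~\ref{L2}, $\sigma(\bb')$ has the law of $\sigma(\one)$. \qed

\section{Proofs on the Global Minimizers}

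On $\G$ we have $V(\one)/2<\lambda$. Hence every global minimizer $\bw$ of (\ref{P}) has zero loss, and $\bb=X\bw$ minimizes $V$ over $\{\bb\ge\one\}$. The quadratic form of $G_{T(\bb)}^{-1}$ lies above $V$ and agrees with it at $\bb$. So $\bb$ minimizes that form as well, and
\begin{equation}\label{kkt}
\bz(\bb)\ge0,\qquad z_i(\bb)=0\ \mbox{ whenever }b_i>1 .
\end{equation}

{\bf Proof of Proposition~\ref{P0}.} Let $S:=\{i:b_i>1\}$. By (\ref{kkt}) and the decomposition (\ref{rot}), $|S|\le\|\bb_S\|^2\le\sigma(\bb)^2\|\bb\|^2$. Proposition~\ref{PA} gives $\sigma(\bb)=o(1)$. It also gives $\|\bb\|^2\le(1+o(1))m$, because $V(\bb)\le V(\one)$. \qed

{\bf Proof of Proposition~\ref{PD}.} (i) If some global minimizer has $m$ support vectors, then $\bz(\one)\ge0$ by (\ref{kkt}). For $\bb=\one$, the vector $\bxi$ in (\ref{rot}) has the law of a standard Gaussian vector after centering and normalization. Hence $\min_i\sqrt m\,\xi_i\le-(1-o(1))\sqrt{2\log m}$ w.h.p., and $\bz(\one)$ has a negative entry.

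(ii) We tilt $V$ by linear functions and measure the set of minimizers, as in the Alexandrov--Bakelman--Pucci estimate \cite{CC}.
\begin{itemize}
\item If proliferation does not occur, then $\bz(\bb)$ has unusually small entries on a set of points $\bb$ whose volume is bounded below.
\item By Lemma~\ref{L2}, the expected volume of this set is much smaller.
\end{itemize}

{\bf Step 1: tilting.} Let $\theta:=\varepsilon/12$. Suppose that $\G$ holds and that $V$ has a minimizer $\bb^*\ne\one$ over $\{\bb\ge\one\}$. For $\bv\in(0,\theta)^m$, let $\bb$ minimize the coercive function
\[
F(\bb):=\tfrac D2V(\bb)-\ip{\bv}{\bb-\one}
\]
over the same set. Since $F(\bb^*)<F(\one)$, the set $S:=\{i:b_i>1\}$ is nonempty. The argument for (\ref{kkt}) gives
\begin{equation}\label{tilt}
Dz_i(\bb)=v_i\quad\mbox{for all }i\in S .
\end{equation}
We have $F(\bb)\le F(\one)$ and $\ip{\bv}{\bb-\one}\le\theta(\|\bb\|^2-m)/2$. With Proposition~\ref{PA}(i), this gives $\|\bb\|^2\le(1+o(1))m$. By (\ref{tilt}), Proposition~\ref{PA} and the hypotheses on $\kappa$ and $D$, the point $\bb$ therefore satisfies
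\begin{equation}\label{cond}
\|\bb\|^2\le(1+\theta)m,\qquad\sigma(\bb)\le C(\log m)^{-1/4},\qquad z_i(\bb)\le2\theta\frac{V(\bb)}{\|\bb\|^2}\ \ (i\in S).
\end{equation}

{\bf Step 2: a lower bound on volume.} For nonempty $S\subseteq[m]$, let $\B_S$ be the set of $\bb_S\in(1,\infty)^S$ that satisfy (\ref{cond}) when extended by ones outside $S$. Partition $\B_S$ according to the value of $T(\bb)$. On each part, the map $\bb_S\mapsto D\bz_S(\bb)$ is affine. By Proposition~\ref{PA}(iii), its linear part has norm at most $CD/s\le CL$. So the image of $\B_S$ has volume at most $(CL)^{|S|}{\rm vol}(\B_S)$, however many parts there are.

By Step 1, for every $\bv\in(0,\theta)^m$ there is a nonempty $S$ such that $\bv_S$ lies in this image. Comparing volumes gives
\begin{equation}\label{abp}
1\le\sum_{S\ne\emptyset}(CL/\theta)^{|S|}\,{\rm vol}(\B_S).
\end{equation}

{\bf Step 3: the expected volume.} Fix $S$ and $\bb$, and do not condition on $\G$. By (\ref{rot}), the last condition in (\ref{cond}) implies $b_i+\sigma(\bb)\|\bb\|\xi_i\le2\theta b_i$ for $i\in S$. Hence
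\[
\Big\langle-\bxi,\frac{\bb_S}{\|\bb_S\|}\Big\rangle\ge\frac{(1-2\theta)\|\bb_S\|}{\sigma(\bb)\|\bb\|}.
\]
Let $\|\bb\|^2\le(1+\theta)m$. Given $\sigma(\bb)$, (G5) bounds the probability of this inequality by $\exp(-(1-6\theta)\|\bb_S\|^2/(2\sigma(\bb)^2))$. Split according to whether $\sigma(\bb)^2\le(1-\varepsilon)/(2\log m)$, and recall that $\sigma(\bb)$ has the law of $\sigma(\one)$. We obtain
\[
\Pb(\bb_S\in\B_S)\le e^{-k_0\|\bb_S\|^2}+e^{-cm/\log^2m}\,e^{-k_1\|\bb_S\|^2},\qquad k_0:=(1+\tfrac\varepsilon2)\log m,\quad k_1:=c\sqrt{\log m}.
\]
Since $\int_1^\infty e^{-kt^2}dt\le e^{-k}$ for $k\ge1$, the expectation of the right side of (\ref{abp}) is at most
\[
\Big[\big(1+CLe^{-k_0}/\theta\big)^m-1\Big]+e^{-cm/\log^2m}\big(1+CLe^{-k_1}/\theta\big)^m .
\]
Both terms tend to zero, because $L\lesssim\log m$. By Markov's inequality, (\ref{abp}) has probability $o(1)$. So w.h.p.\ $\one$ is the only minimizer of $V$ over $\{\bb\ge\one\}$. \qed

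{\bf Proof of Theorem~\ref{T1}.} The hypothesis on $s$ gives $\ell/\kappa=o((\log m)^{-1/2})$. By Propositions~\ref{PA}(ii) and \ref{PB},
\[
|\sigma(\one)-\sigma_1|\le o\big(\sigma_1+(\log m)^{-1/2}\big)
\]
with probability at least $1-e^{-cm/\log^2m}$. Since $\sigma_1^2\sim m/D$, both assertions follow from Proposition~\ref{PD} with a smaller $\varepsilon$. \qed

{\bf Proof of Theorem~\ref{T2}.} The hypothesis gives $\kappa^2\log\kappa\le c^2\log m$. For small $c$, Proposition~\ref{PC} then gives $\sigma(\one)^2\ge1/\log m$ w.h.p. Apply Proposition~\ref{PD}(i). \qed

\end{document}
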